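# The progressive barrier with random polling almost surely misses the solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the Progressive Barrier (PB), and of its mesh-free version ADS-PB, gives optimality when the directions of the unsuccessful polls are dense. This work determines what ADS-PB does with uniformly random poll directions and no search step. On regular smooth problems with an equality constraint, it converges linearly to a feasible point whose distribution has no atom, whatever the objective. On problems whose solution has one active inequality constraint, its best feasible value never approaches the optimal value. Both statements hold with probability one, for any fixed number of poll directions. In particular, the method almost surely fails to minimize a linear function over the unit ball of $\mathbb R^3$. The update rules are responsible. If the barrier threshold and the frame size are held fixed over stages, random directions and comparisons find an $\varepsilon$-KKT point in $O(n\varepsilon^{-4}\log^3(1/\varepsilon))$ evaluations, for any number of equality and inequality constraints.

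**Keywords.** Derivative-free optimization; Progressive barrier; Adaptive direct search; Premature convergence; Equality constraints.

**AMS subject classifications.** 90C30, 90C56, 65K05.

## 1 Introduction

This work studies direct search methods for the problem

$$\min_{x\in\Omega} f(x),\qquad \Omega=\{x\in\mathbb R^n:\ c_j(x)=0\ (j\in J_=),\ \ c_j(x)\le 0\ (j\in J_\le)\},$$

where the index sets are finite and all functions are blackboxes that may be evaluated outside $\Omega$. The Progressive Barrier (PB) of Audet and Dennis [3] polls around a feasible and an infeasible incumbent while lowering a threshold on the constraint violation. Audet, Denorme, Diouane, Le Digabel and Tribes [1] combined it with Adaptive Direct Search [2]. Their method, ADS-PB, uses neither a mesh nor sufficient decrease.

### 1.1 Motivation

The search step of these methods is optional, and their guarantees rest on the poll. The analyses in [1, 3, 4] show that Clarke derivatives are nonnegative along refining directions, which are limits of directions of unsuccessful polls. Stationarity follows if these directions are dense. However, a poll that finds a feasible descent direction is successful, so dense poll directions need not give dense refining directions. With equality constraints the hypertangent cone is empty, and the theory says nothing about $f$. The experiments in [5] suggest that the PB has difficulties in that case.

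Random directions suffice for unconstrained smooth problems [7]. Huang and Zhang [8] show that convergence then fails with positive probability when too few are used. An evolution strategy that rejects infeasible points can also stall near a linear constraint, where the wedge of feasible descent directions is thin [6].

These results do not settle the question for the PB, which has two mechanisms that could prevent stalling. It can approach a solution from outside $\Omega$, and its improving iterations reuse cached points without reducing the frame size.

### 1.2 Contributions

Theorem 1 shows that neither mechanism suffices. For two broad classes of smooth problems, ADS-PB with random polling and no search reaches the solution with probability zero. The result needs no special starting point or parameter value.

The proof controls the cached points by exponential weights, as in first-birth problems for branching processes [9]. This shows that the remaining movement of the incumbents is of the order of the frame size. A poll point that lands very close to the constraints then lets the frame collapse away from the solution.

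Theorem 2 shows that different update rules restore convergence, with a polynomial evaluation bound. It addresses two topics left open in [1]: complexity and equality constraints.

### 1.3 Outline

Section 2 specifies the algorithm and states the main result, which is proved in Section 3. Section 4 analyzes the modified rules, and Section 5 discusses limitations.

## 2 The progressive barrier with random polling

### 2.1 Constraint violation and incumbents

An equality is treated as two opposite inequalities, so that

$$h(x)=\sum_{j\in J_=}c_j(x)^2+\sum_{j\in J_\le}\max\{0,c_j(x)\}^2,\qquad r(x)=\sqrt{h(x)}.$$

Iteration $k$ starts with a cache $\mathcal C^k$, a set $\mathbb V^k\subseteq\mathcal C^k$ of successful points, a threshold $h^k_{\max}$ and a frame size $\Delta^k$. As in [2], the exclusion radius is $\delta^k=\min\{\Delta^k,(\Delta^k)^2/\Delta^0\}$. The *punctured space* consists of the points at distance at least $\delta^k$ from $\mathbb V^k$.

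The feasible incumbent $x_F^k$ minimizes $f$ on $\mathcal C^k\cap\Omega$. The infeasible incumbent $x_I^k$ minimizes $f$ among cached points with $0<h\le h^k_{\max}$. Ties go to the least $h$, then to the oldest point. Write $f_F^k=f(x_F^k)$ and $r_k=r(x_I^k)$, with value $+\infty$ when the incumbent does not exist.

A feasible point is *dominating* if $f<f_F^k$. An infeasible point is dominating if $x_I^k$ does not exist, or if it is better than $x_I^k$ in one of $f,h$ and no worse in the other.

### 2.2 Dominating, improving and unsuccessful iterations

Fix $\tau\in(0,1)$, $\Delta^0>0$ and a positive spanning set $D$ of $q$ unit vectors.

**Algorithm 1 (ADS-PB with an empty search and a complete random poll).** Set $\mathcal C^0=\mathbb V^0=\{x^0\}$ and $h^0_{\max}=+\infty$. At iteration $k$, draw an independent uniformly distributed orthogonal matrix $Q$ for each incumbent $p$, and form the poll points $p+\Delta^kQd$, $d\in D$. Evaluate and cache those in the punctured space. Then apply the first relevant rule.

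1. *Dominating.* Some evaluated point is dominating. Set $h^{k+1}_{\max}=r_k^2$ and $\Delta^{k+1}=\Delta^k/\tau$, and add a new incumbent to $\mathbb V^k$.
2. *Improving.* Some cached point of the punctured space has $0<r<r_k$. Add to $\mathbb V^k$ such a point $y$ with the largest $r$. Set $h^{k+1}_{\max}=h(y)$ and $\Delta^{k+1}=\Delta^k$.
3. *Unsuccessful.* Set $h^{k+1}_{\max}=r_k^2$ and $\Delta^{k+1}=\tau\Delta^k$.

In [1], the choice of $y$ is left open, and the displayed threshold formula differs from the accompanying text. Algorithm 1 follows the text, which is the rule of [3] restricted to the punctured space. The sequence $r_k$ is nonincreasing, and

$$r(y)=0\ \text{ or }\ r(y)\ge r_k\qquad\text{for all }y\in\mathbb V^k.\tag{1}$$

The *reserve* is $\mathcal S^k=\{y\in\mathcal C^k:0<r(y)<r_k\}$. Let $\mathcal A^k$ be the reserve together with the incumbents. Each point of $\mathcal A^{k+1}$ belongs to $\mathcal A^k$ or is a poll point of iteration $k$. Hence

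$$\text{all later incumbents lie within distance }\textstyle\sum_{j\ge k}\Delta^j\text{ of }\mathcal A^k.\tag{2}$$

### 2.3 Main result and a toy example

Let $J(x)=J_=\cup\{j\in J_\le:c_j(x)\ge0\}$. A point $x$ is *regular* if $|J(x)|\le n-2$ and the gradients $\nabla c_j(x)$, $j\in J(x)$, are linearly independent. The regular points form an open set.

**Assumption 1.** The functions $c_j$ are $C^2$, and one of the following holds.

- **(E)** $J_=\ne\emptyset$, every feasible point is regular, and $f$ is any real-valued Borel function.
- **(I)** $J_==\emptyset$, $f$ is $C^2$, and there is a unique global minimizer $x^*$. It is regular, exactly one constraint is active there, and $\nabla f(x^*)\ne0$.

Let $\mathcal B$ be the event that the cache stays bounded and all accumulation points of the incumbents are regular. Boundedness is the standing assumption of [1]. It implies $\Delta^k\to0$ [1, Theorem 3.1], because each successful point is $\delta^k$-separated from the earlier ones. A *refined point* is a limit of incumbents along unsuccessful iterations.

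**Theorem 1.** *Let Assumption 1 hold, and let $D$, $\tau$ and $\Delta^0$ be arbitrary.*

*In case (E), the following holds for almost every $x^0$. Almost surely on $\mathcal B$, the incumbents $x_I^k$ converge R-linearly to a feasible point $\hat x$, and*
$$\mathbb P(\mathcal B\text{ and }\hat x=x^*)=0\qquad\text{for every }x^*\in\Omega.$$

*In case (I), the following holds for every $x^0\ne x^*$. Almost surely on $\mathcal B$,*
$$\lim_{k\to\infty}f_F^k>f(x^*),$$
*and $x^*$ is not a refined point.*

Thus in case (E), if $f$ is smooth with countably many KKT points, the limit is almost surely not one of them.

The event $\mathcal B$ is certain when $h$ has bounded sublevel sets and every point is regular. Indeed, the incumbents then stay in a bounded set, and the frame grows only when a poll point becomes an incumbent. This applies to

$$\min\ x_1\quad\text{subject to}\quad\|x\|^2\le1,\qquad n\ge3.$$

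Algorithm 1 fails on this problem with probability one, from every starting point other than the solution. Its poll directions are nevertheless almost surely dense.

## 3 Non-convergence analysis

In case (E), every trial point is $x^0$ plus a finite sum of vectors $\tau^i\Delta^0Qd$. These sums form a countable set that does not depend on $x^0$, and $\Omega$ has measure zero. By Fubini's theorem, for almost every $x^0$, almost surely no feasible point is generated. Fix such an $x^0$.

Fix an integer $N$. Let $L$ be the compact set of points of norm at most $N$ at distance at least $1/N$ from all nonregular points. An iteration is *confined* if its cached points have norm at most $N$ and its incumbents lie in $L$. On $\mathcal B$, all late iterations are confined for some $N$.

The letter $C$ denotes constants that depend only on the problem, $N$, $D$, $\tau$ and $\Delta^0$. The symbols $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on the history before iteration $k$.

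### 3.1 The distribution of a poll point

By compactness, there are $\sigma\in(0,1]$ and a fixed radius with the following property. Each $p\in L$ has an index set $J_p$, of size at most $n-2$, that contains $J(x)$ for all $x$ within that radius of $p$. Moreover, the Jacobian $B_p$ of $c_{J_p}$ at $p$ has least singular value at least $\sigma$. In particular, $\|\nabla h(p)\|\ge2\sigma r(p)$. Set $\zeta=\sigma/4$.

**Lemma 1.** *Let $t=p+\Delta v$, where $p\in L$, $\Delta$ is small and $v$ is uniform on the unit sphere.*

*(a) For every interval $I$ of length $\eta\Delta$, $\ \mathbb P(r(t)>0,\ r(t)\in I)\le C(\eta+\Delta)$.*

*(b) If $\|b-c_{J_p}(p)\|\le\zeta\Delta$ and $C\Delta\le\eta\le\zeta$, then $\mathbb P(\|c_{J_p}(t)-b\|\le\eta\Delta)\ge\eta^{n-2}/C$.*

*(c) For every $y$, $\ \mathbb P(\|t-y\|\le\eta\Delta)\le C\eta^{n-1}$. This holds for all $p$ and $\Delta$.*

*Proof.* One has $c_{J_p}(t)=c_{J_p}(p)+\Delta B_pv+O(\Delta^2)$. The projection of $v$ on an $m$-dimensional subspace has density proportional to $(1-\|\cdot\|^2)^{(n-m-2)/2}$. Since $|J_p|\le n-2$, every subvector of $B_pv$ has bounded density and bounded support. The density of $B_pv$ is also bounded below on the ball of radius $\sigma/2$, which gives (b).

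If $r(t)>0$, then $r(t)$ is the norm of a subvector of $c_{J_p}(t)$. On the event in (a), the corresponding subvector of $B_pv$ lies in a spherical shell of thickness $\eta+O(\Delta)$. Such a shell meets a fixed ball in volume $O(\eta+\Delta)$, whatever its center and radius. This gives (a). Part (c) is the bound on the area of a spherical cap. ∎

### 3.2 Consequences of an unsuccessful poll

In case (I), let $\bar c=\max_jc_j$, which equals the active constraint near $x^*$. Scaling $f$ by a positive constant does not affect the algorithm. One may therefore assume that $\mathcal L=f+\bar c$ satisfies $\nabla\mathcal L(x^*)=0$. Define

$$\gamma_k=f_F^k-f(x^*),\qquad s_k=f_F^k-\min_{y\in\mathcal A^k}\mathcal L(y)\ \ge0 .$$

In case (E), set $\gamma_k=s_k=0$. In both cases let $u_k=r_k+s_k$. This quantity measures the progress still available across the constraints.

**Lemma 2.** *There is $R\ge1$ with the following property. Let $\theta\in(0,1]$, let $\varepsilon_0$ be small enough, and let $k$ be a confined iteration with $\Delta^k,\gamma_k\le\varepsilon_0$.*

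*(a) If $k$ is unsuccessful, then $x_I^k$ exists and $u_{k+1}\le R\Delta^{k+1}$.*

*(b) If $r_k\le R\Delta^k$, then $u_{k+1}\le u_k-(r_k-r_{k+1})-(\gamma_k-\gamma_{k+1})+\theta\Delta^k$.*

*(c) Let $r_k\le R\Delta^k$ and let $I$ be an interval of length $\eta\Delta^k$. The conditional probability that some poll point $t$ is infeasible with $r(t)\in I$, or feasible and dominating with $f(t)\in I$, is at most $C(\eta+\Delta^k)$.*

*Proof.* Write $\Delta=\Delta^k$. In case (I), choose a ball $U$ around $x^*$ on which the other constraints are negative, $\|\nabla\mathcal L\|\le\theta$, and $\|\nabla f\|,\|\nabla\bar c\|\ge\|\nabla f(x^*)\|/2$. By uniqueness and compactness, an incumbent with $r\le C\varepsilon_0$ and $f\le f(x^*)+C\varepsilon_0$ lies in $U$, together with the ball of radius $2\Delta$ around it. Call such an incumbent *near*. The feasible incumbent is near.

(a) For a poll point $t$, let $z(t)=t$ if $t$ is evaluated. Otherwise let $z(t)$ be a point of $\mathbb V^k$ within $\delta^k=O(\Delta^2)$ of $t$. By (1), and since the iteration is unsuccessful, no $z(t)$ has $0<r<r_k$. Likewise, no feasible $z(t)$ has $f<f_F^k$.

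In case (I), some poll point around $x_F^k$ decreases $f$ by at least $\Delta/C$, so its $z(t)$ is infeasible. Thus $x_I^k$ exists and $-\bar c(x_F^k)\le C\Delta$.

Let $\kappa>0$ be the cosine measure of $D$. In both cases, some poll point around $x_I^k$ has $h(t)\le r_k^2-2\kappa\sigma r_k\Delta+C\Delta^2$. If $r_k/\Delta$ exceeded a large constant, then $\Delta\le r(t)\le r_k-\kappa\sigma\Delta/2$, and so $0<r(z(t))<r_k$. Hence $r_k\le C\Delta$.

It remains to bound $s_{k+1}$ in case (I). If $x_I^k$ is near, some poll point around it decreases $\bar c$ by at least $\Delta/C$, and its $z(t)$ must be feasible. Therefore

$$\text{a feasible cached point lies within }2\Delta\text{ of }x_I^k,\tag{3}$$

and $f(x_I^k)\ge f_F^k-C\Delta$. If $x_I^k$ is not near, then $f(x_I^k)\ge f_F^k$. Every infeasible $y\in\mathcal A^{k+1}$ has $\mathcal L(y)\ge f(y)\ge f(x_I^k)$. Hence $s_{k+1}\le C\Delta$. None of these constants depends on $\theta$.

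(b) In case (I), the minimum defining $s_k$ can decrease only through a poll point with $\mathcal L(t)<f_F^k$. Its center $p$ is then near, so $\mathcal L(t)\ge\mathcal L(p)-\theta\Delta$. In case (E) there is nothing to prove.

(c) Infeasible points are covered by Lemma 1(a). A feasible dominating point has a near center, where $\|\nabla f\|$ is bounded below. The proof of Lemma 1(a) then applies to $f$. ∎

An iteration is *settled* if it is confined, $\Delta^k,\gamma_k\le\varepsilon_0$ and $r_k\le R\Delta^k$. The frame shrinks only at unsuccessful iterations, so $r_{k+1}\le R\Delta^{k+1}$ whenever $k$ is settled.

Let $\mathcal E$ be the event that all late iterations are confined and $\gamma_k\to0$. On $\mathcal E$ there are infinitely many unsuccessful iterations, so all late iterations are settled.

### 3.3 Geometric decay of the frame size

**Proposition 1.** *For suitable $\theta$ and $\varepsilon_0$, there are $\alpha\in(0,1]$ and $\beta>0$ with the following property. Let $k$ be settled, with $|\mathcal S^k|\le M$ and $u_k\le M\Delta^k$. Let $T\le\infty$ be the first unsettled iteration after $k$. Then, for a constant $C_M$ and all $j\ge0$,*

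$$\mathbb E_k\big[(\Delta^{k+j}/\Delta^k)^\alpha\,\mathbf 1_{\{k+j\le T\}}\big]\le C_Me^{-\beta j}.$$

*Proof.* A potential is built from three terms, one for each type of iteration. Throughout, $k\le i<T$.

*Step 1: improving iterations.* Let $w(\xi)=e^{\mu\xi}$, with $\mu>0$ chosen below, and set $\bar w=w(R)$ and $w_i=w(r_i/\Delta^i)\ge1$. Let $\lambda$ be a Lipschitz constant of $r$ on the ball of radius $N+1$, and define

$$m_i=\inf\{r(y):y\in\mathcal C^i,\ r(y)>\lambda\delta^i\}.$$

Each reserve point is either *heavy*, with weight $\bar w$, or *light*.

- The points of $\mathcal S^k$ are heavy.
- A poll point $t$ of iteration $i$ with $0<r(t)<r_i$ is heavy if $r(t)\le\lambda\delta^i$ or $|r(t)-m_i|\le\lambda\delta^i$. Otherwise it is light, with weight $w(r(t)/\Delta^i)$.
- At the end of an unsuccessful iteration $i$, the light reserve points created with frame size $\Delta^i$ become heavy.

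While a point is light, the frame size is at least the one that created it. Hence every $y\in\mathcal S^i$ has weight at least $w(r(y)/\Delta^i)$.

At most $2q$ points become heavy by the third rule. To see this, write $\delta=\delta^i$. At an unsuccessful iteration every reserve point is within $\delta$ of $\mathbb V^i$. By (1), no point of $\mathcal C^{i+1}$ has $r\in(\lambda\delta,r_i-\lambda\delta)$. Suppose that two converted points $y_1,y_2$ were created at iterations $i_1<i_2$. Then $\delta^{i_1}=\delta^{i_2}=\delta$, and $r(y_1)$, $r(y_2)$ and $m_{i_2}$ all lie in $[r_i-\lambda\delta,r_i)$. So $y_2$ was heavy from the start, a contradiction. All converted points therefore come from one iteration.

Let $W_i$ be $w_i$ plus the total weight of $\mathcal S^i$. Let $Z_i$ be the total initial weight of the poll points of iteration $i$. At an improving iteration, the point added to $\mathbb V^i$ leaves the reserve, and its weight is at least $w_{i+1}$. With $A=(2q+1)\bar w$, it follows that

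$$W_{i+1}-W_i\le Z_i-w_i+A\,\mathbf 1_{\{i\text{ is not improving}\}}.\tag{4}$$

For any $\eta_0>0$, Lemma 1(a) gives

$$\mathbb E_iZ_i\le Cw_i(\eta_0+\Delta^i+e^{-\mu\eta_0})+C\bar w\Delta^i .$$

Choose $\eta_0$ small, then $\mu$ large, then $\varepsilon_0$ small, so that $\mathbb E_i[Z_i-w_i]\le-3/4$.

*Step 2: unsuccessful iterations.* Let $b_0=\log(1/\tau)$ and

$$P_i=2\log\max\{\Delta^i,u_i/R\}-\log\Delta^i\ \ge\ \log\Delta^i.$$

By Lemma 2(a,b), the increment $P_{i+1}-P_i$ is at most

- $-b_0$ if $i$ is unsuccessful;
- $2\theta$ if $i$ is improving;
- $2\theta-b_0$ if $i$ is dominating and $u_i\ge R\Delta^i/\tau$;
- $2\theta+b_0$ if $i$ is dominating and $u_i<R\Delta^i/\tau$.

Adding $(A/b_0)P_i$ to $W_i$ cancels the last term of (4), except in the fourth case, where a cost $2A$ remains.

*Step 3: dominating iterations.* Call iteration $i$ *$\eta$-shallow* if some poll point is infeasible with $r_i-\eta\Delta^i\le r(t)\le r_i$, or feasible with $f_F^i-\eta\Delta^i\le f(t)<f_F^i$. By Lemma 2(c), this has probability at most $C(\eta+\Delta^i)$.

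Take $\theta\le\eta_2/2$ and $\eta_2\le\eta_1/2$, and set $G_i=\log(u_i+\tau\eta_2\Delta^i/2)$. At an iteration that is not dominating, $G$ increases by at most $2\theta/(\tau\eta_2)$. At a dominating one, it increases by at most $\log(2/\tau)$. If a dominating iteration is not $\eta$-shallow, Lemma 2(b) gives

$$e^{G_{i+1}}\le u_i-(\eta-\eta_2)\Delta^i .$$

So at a dominating iteration, $G$ can increase only if the iteration is $\eta_2$-shallow. In the fourth case of Step 2, it decreases by at least $\tau\eta_1/(2R)$ unless the iteration is $\eta_1$-shallow.

*Step 4: conclusion.* Let $a=4AR/(\tau\eta_1)$ and $\Phi_i=W_i+(A/b_0)P_i+aG_i$. The previous steps give $\Phi_{i+1}-\Phi_i\le Y_i$, where

$$Y_i=Z_i-w_i+2A\,\mathbf 1_{\eta_1\text{-shallow}}+a\log(2/\tau)\,\mathbf 1_{\eta_2\text{-shallow}}+\theta\Big(\frac{2A}{b_0}+\frac{2a}{\tau\eta_2}\Big).$$

Choose $\eta_1$, $\eta_2$, $\theta$ and $\varepsilon_0$ small, in this order, so that $\mathbb E_iY_i\le-1/2$. The $Y_i$ are uniformly bounded, so $\mathbb E_ie^{\nu Y_i}\le e^{-\nu/4}$ for a small $\nu>0$. Finally, $W_k\le(M+1)\bar w$ and $u_k\le M\Delta^k$ give

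$$\Phi_{k+j}-\Phi_k\ge(A/b_0+a)\log(\Delta^{k+j}/\Delta^k)-C'_M .$$

The result follows with $\alpha=\nu(A/b_0+a)$ and $\beta=\nu/4$. ∎

Since $\alpha\le1$, summing over $j$ and applying Markov's inequality gives a constant $K(M)$ such that

$$\mathbb P_k\Big(\sum_{k\le j\le T}\Delta^j\le K(M)\,\Delta^k\Big)\ge\frac34.\tag{5}$$

### 3.4 Emptying the reserve

**Lemma 3.** *There is a constant $C_1$ such that, almost surely on $\mathcal E$, the following hold for all large $k$.*

*(P1) Iteration $k$ is settled and $\Delta^k\le\tau^{k/C_1}\Delta^0$.*

*(P2) The points of $\mathcal C^k$ and the poll points of iteration $k$ are pairwise at distance at least $k^{-2}\min_{i\le k}\Delta^i$.*

*Proof.* (P1) follows from Proposition 1, Markov's inequality and the Borel–Cantelli lemma.

There are $O(i)$ cached points at iteration $i$. Poll points with the same center are at distance at least $\Delta^i/C$, and those with different centers are conditionally independent. By Lemma 1(c) and $n\ge3$, the probability that a poll point falls within $\Delta^i/i^2$ of another point is $O(i^{-3})$. This happens finitely often, which gives (P2). ∎

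Let $k_\ell$ be the first iteration with frame size $\tau^\ell\Delta^0$, called *level* $\ell$. By (P1), $\ell\le k_\ell\le C_1\ell$ for large $\ell$.

Fix any $H$. For $k_\ell-1\le k\le k_\ell+H$, the exclusion radius is $O(\tau^{2\ell})$, whereas the separation in (P2) is at least of order $\tau^\ell/\ell^2$. Reserve points do not belong to $\mathbb V^k$, by (1). Hence, for large $\ell$,

$$\text{for }k_\ell-1\le k\le k_\ell+H,\text{ all poll points and reserve points lie in the punctured space.}\tag{6}$$

Iteration $k_\ell-1$ is unsuccessful. Therefore $\mathcal S^{k_\ell}=\emptyset$ and $u_{k_\ell}\le R\Delta^{k_\ell}$.

In case (E), $\mathcal A^{k_\ell}$ is thus a single point. By (2), (P1) and $k_\ell\le C_1\ell$, the incumbents converge R-linearly. The limit is feasible because $r_k\le R\Delta^k$.

### 3.5 Proof of Theorem 1

In case (E), fix any $x^*\in\Omega$. Let $\mathcal E'$ be the part of $\mathcal E$ on which $x_I^k\to x^*$ in case (E), or $x_F^k\to x^*$ in case (I). In case (I), uniqueness gives $\mathcal E'=\mathcal E$. Moreover, the argument for (3) shows that $\gamma_k\to0$ whenever $x^*$ is a refined point. Since $N$ is arbitrary, it suffices to prove $\mathbb P(\mathcal E')=0$. Suppose the contrary.

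*Step 1: convergence requires an incumbent within a few frames of $x^*$.* Define

$$n_0=\Big\lceil\frac{4(R+1)}{\zeta}\Big\rceil+2,\qquad H_0=1,\qquad H_{i+1}=H_i\Big(1+\frac{K(2q+R+H_i)}{\tau}\Big),$$

and set $H=H_{n_0}$ and $K^*=K(R+H)$. Let $d_k$ be the distance from $x^*$ to the nearest incumbent, and consider the property

*(P3) If $\mathcal S^k=\emptyset$ and $u_k\le(R+H)\Delta^k$, then $d_k\le K^*\Delta^k$.*

For some $k'$, the event $\mathcal E''$ that $\mathcal E'$ holds and all iterations $k\ge k'$ are settled has positive probability. If (P3) fails at a settled iteration $k\ge k'$, then (2) and (5) give $\mathbb P_k(\mathcal E'')\le1/4$. By Lévy's zero–one law, $\mathbb P_k(\mathcal E'')\to1$ almost surely on $\mathcal E''$. So (P3) holds there for all large $k$.

Consequently, there is a deterministic $k^*$ such that the event

$$\mathcal E^*=\{\text{(P1), (P2) and (P3) hold for all }k\ge k^*\}$$

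has positive probability.

*Step 2: the frame can collapse.* Fix $\varepsilon\in(0,1)$. Call level $\ell$ *clear* if $\mathcal C^{k_\ell}$ has no point within $\varepsilon\bar\Delta$ of $x^*$, where $\bar\Delta=\tau^\ell\Delta^0$. The claim is that there is $p_0>0$, independent of $\ell$, such that

$$\mathbb P_{k_\ell}(\mathcal E^*)\le1-p_0\qquad\text{at every large clear level.}\tag{7}$$

It is enough to make one of (P1)–(P3) fail with probability $p_0$. These properties, and hence (6), may be assumed until one of them fails. Let $\eta\le\zeta/6$ be a small constant, chosen below.

At iteration $k=k_\ell$ the reserve is empty and $r_k\le R\bar\Delta$. In case (I), let $p$ be the incumbent nearest to $x^*$. By (P3),

$$\gamma_k\le s_k+\mathcal L(p)-f(x^*)\le R\bar\Delta+O(\bar\Delta^2)\le(R+1)\bar\Delta .$$

The construction proceeds in rounds. Each round starts at an iteration $k$ with empty reserve, and prescribes one poll point $t$ of that iteration. Write $\Delta=\Delta^k$.

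- *If $r_k>4\eta\Delta$*, let $p=x_I^k$ and $\varrho=\max\{r_k-\zeta\Delta,2\eta\Delta\}$. Obtain $b$ from $c_{J_p}(p)$ by multiplying the violated components by $\varrho/r_k$. Then $\|c_{J_p}(t)-b\|\le\eta\Delta$ implies
$$0<r(t)\le\max\{r_k-\zeta\Delta/2,\ 4\eta\Delta\}.$$

- *If $r_k\le4\eta\Delta<\gamma_k$*, let $p$ be the incumbent nearest to $x^*$. By (P3), $f-f(x^*)=-\bar c+O(\Delta^2)$ within distance $\Delta$ of $p$. Thus $-\gamma_k-O(\Delta^2)\le\bar c(p)\le4\eta\Delta$. Obtain $b$ from $c_{J_p}(p)$ by replacing the component $\bar c(p)$ with $\min\{\bar c(p)+\zeta\Delta,-2\eta\Delta\}$. Then $\|c_{J_p}(t)-b\|\le\eta\Delta$ implies that $t$ is feasible and
$$f(t)-f(x^*)\le\max\{\gamma_k-\zeta\Delta/2,\ 4\eta\Delta\}.$$

In both situations $\|b-c_{J_p}(p)\|\le\zeta\Delta$. By Lemma 1(b), the prescribed point appears with probability at least $\eta^{n-2}/C$. The round then lasts until the reserve is next empty.

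By (6), no iteration of a round is unsuccessful, so the frame size never decreases. Each round therefore lowers $r_k/\Delta^k$ or $\gamma_k/\Delta^k$ by at least $\zeta/2$, or brings it to at most $4\eta$. After at most $n_0$ rounds, both ratios are at most $4\eta$.

The length of the rounds is controlled by induction. Suppose that $\sum_{j=k_\ell}^k\Delta^j\le H_i\bar\Delta$ after $i$ rounds. By Lemma 2(b), $u_k$ and $u_{k+1}$ are at most $(R+H_i)\bar\Delta$, which justifies the use of (P3) above. Also $|\mathcal S^{k+1}|\le2q$. Apply (5) at iteration $k+1$. With conditional probability at least $3/4$, the round ends with the sum of frame sizes at most $H_{i+1}\bar\Delta$. On these events, all rounds together take at most $H$ iterations and end with a frame size $\hat\Delta\in[\bar\Delta,H\bar\Delta]$.

Next, call a poll point a *hit* if $0<r(t)\le r_k$, or if it is feasible with $f(x^*)\le f(t)<f_F^k$. An iteration with empty reserve and no hit is unsuccessful and leaves the reserve empty. By Lemma 2(c), a hit at frame size $\Delta$ has probability at most $C(\eta\hat\Delta/\Delta+\Delta)$. Sum this bound over the frame sizes $\Delta=\tau^j\hat\Delta>\Gamma\eta\hat\Delta$. For a large constant $\Gamma$ independent of $\eta$, and for large $\ell$, the sum is at most $1/2$.

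Assume $\Gamma\eta<1$. With probability at least $1/2$, the method then reaches an iteration $k$ with the same incumbents and

$$\mathcal S^k=\emptyset,\qquad u_k\le R\Delta^k,\qquad \Delta^k\le\Gamma H\eta\bar\Delta .$$

Finally, let $\rho=2K^*\Gamma H\eta$, and require that no poll point of the rounds fall within $\rho\bar\Delta$ of $x^*$. By Lemma 1(c), this removes probability at most $CH\rho^{n-1}=O(\eta^{n-1})$ from each round. Each round had probability at least $\eta^{n-2}/C$, and $H$, $K^*$, $\Gamma$ do not depend on $\eta$. Fix $\eta$ so small that a positive probability remains and $\rho\le\varepsilon$.

Because the level is clear, the last iteration has $d_k\ge\rho\bar\Delta>K^*\Delta^k$. This violates (P3) and proves (7).

*Step 3: most levels are clear.* By (7) and Lévy's law, almost surely on $\mathcal E^*$ only finitely many levels are clear.

A poll point of iteration $i$ can prevent level $\ell$ from being clear only if $i<k_\ell$, in which case $\tau^\ell\Delta^0<\Delta^i$. By Lemma 1(c), the expected number of levels it affects is at most $C\sum_{j\ge1}(\varepsilon\tau^j)^{n-1}\le C\varepsilon$. The point $x^0\ne x^*$ affects finitely many levels.

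On $\mathcal E^*$, and for large $\ell$, the first $\ell$ levels are reached within $C_1\ell$ iterations. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal E^*}\cdot\#\{\text{levels up to }\ell\text{ that are not clear}\}\big]\le C\varepsilon\ell+O(1).$$

Dividing by $\ell$ and letting $\ell\to\infty$ gives $\mathbb P(\mathcal E^*)\le C\varepsilon$. Neither $\mathcal E^*$ nor $C$ depends on $\varepsilon$, so $\mathbb P(\mathcal E^*)=0$, a contradiction. ∎

## 4 A barrier held fixed over stages

The failure comes from two rules: the threshold follows the incumbent, and the frame shrinks after every unsuccessful poll. The next method changes both. It uses the tolerance-based comparison of [10], and predetermined steps with simple decrease as in [11].

**Algorithm 2.** Start from $x=x^0$. At stage $\ell=1,2,\dots$, set $\varepsilon=2^{-\ell}$ and $\Delta=\varepsilon^2/(\ell\sqrt n)$, and perform $n\ell^3\varepsilon^{-4}$ trials. A trial draws a uniform unit vector $v$ and replaces $x$ by $t=x+\Delta v$ if this lexicographically decreases $(\max\{h,\varepsilon^2\},f)$. The stage returns $z^\ell$, the value of $x$ at the start of a uniformly chosen trial.

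**Assumption 2.** $n\ge2$, the functions $f$ and $c_j$ are $C^2$, the set $X_0=\{h\le\max\{h(x^0),1/4\}\}$ is compact, and $\|\nabla h\|\ge\sigma r$ on $X_0$ for some $\sigma>0$.

Let $g$ bound $\|\nabla f\|$ on $X_0$, and let $\Lambda$ be a Lipschitz constant of $\nabla f$ and $\nabla h$ within distance one of $X_0$.

A point is *$\varepsilon$-KKT* if $r\le\varepsilon$ and $\|\nabla f+\mu\nabla h\|\le\varepsilon$ for some $\mu\ge0$. The associated multipliers are $2\mu$ times the constraint violations. They have the correct signs, vanish on satisfied inequalities, and have norm at most $2(g+\varepsilon)/\sigma$.

**Theorem 2.** *Let Assumption 2 hold. The point $z^\ell$ is $\varepsilon$-KKT, for $\varepsilon=2^{-\ell}$, with probability at least $1-C/\ell^2$. It is obtained after $O(n\varepsilon^{-4}\log^3(1/\varepsilon))$ evaluations. Here $C$ depends only on $\sigma$, $g$, $\Lambda$, $h(x^0)$ and the range of $f$ on $X_0$. Almost surely, every accumulation point of $(z^\ell)$ is a KKT point.*

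*Proof.* Let $e_1,e_2$ be unit vectors, and let $\varphi$ be the angle between $-e_1$ and $e_2$. In a plane containing them, the directions with negative product with both form an arc of length $\varphi$. On its middle third, both products are at most $-\sin(\varphi/3)\le-\varphi/4$.

The projection of $v$ on this plane has a uniform angle. Independently, its norm is at least $n^{-1/2}$ with probability $(1-1/n)^{(n-2)/2}\ge1/2$. Hence

$$\mathbb P\Big(\max\{e_1^\top v,\ e_2^\top v\}\le-\frac{\varphi}{4\sqrt n}\Big)\ge\frac{\varphi}{12\pi}.\tag{8}$$

All iterates lie in $X_0$. By enlarging $C$, one may assume that $\ell$ is large. The Taylor remainders of $f$ and $h$ are at most $\Lambda\varepsilon^4/(2n\ell^2)$.

Suppose that $r(x)>\varepsilon$. Then $h$ cannot increase. Apply (8) with $e_1=e_2=\nabla h/\|\nabla h\|$. With probability at least $1/12$, the trial decreases $h$ by $\sigma\varepsilon^3/(4n\ell)$ or more. The expected number of such trials in the stage is therefore at most $Cn\ell\varepsilon^{-3}$.

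Once $r(x)\le\varepsilon$, this remains true for the rest of the stage, and $f$ cannot increase. Suppose that such an $x$ is not $\varepsilon$-KKT. Apply (8) to the normalized gradients of $f$ and $h$, taking $e_2=e_1$ if $\nabla h=0$. Then $\varphi\|\nabla f\|\ge\varepsilon$. With probability at least $\varepsilon/(12\pi g)$,

$$\Delta\nabla f^\top v\le-\frac{\varepsilon^3}{4n\ell},\qquad \Delta\nabla h^\top v\le-\frac{\sigma r(x)\varepsilon^3}{4gn\ell}.$$

If $r(x)\ge\varepsilon/2$, this gives $h(t)\le h(x)$. Otherwise it gives $h(t)\le\varepsilon^2/4+\Lambda\Delta^2/2\le\varepsilon^2$. In both cases $t$ is accepted, and $f$ decreases by at least $\varepsilon^3/(8n\ell)$. The expected number of these trials is at most $Cn\ell\varepsilon^{-4}$.

Dividing by the length of the stage gives the probability bound, and summing the lengths gives the evaluation count. The last assertion follows from the Borel–Cantelli lemma and the bound on the multipliers. ∎

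## 5 Discussion

Theorem 1 does not contradict the conditional theorems of [1, 3]. It shows that dense poll directions do not supply the density hypothesis under which those theorems give optimality, even for a linear function on a ball. Nor does it conflict with the experiments of [1], which use model-based searches. On the problems considered here, convergence must come from such a search, from directions adapted to the constraints, or from different update rules.

Theorem 2 shows that the last option suffices. Its exponent is not claimed to be optimal, and methods that use function values rather than comparisons have better bounds [12].

The analysis assumes complete polling without a mesh and at most $n-2$ active or violated constraints. It does not estimate the size of the final error. Case (E) allows several inequalities alongside the equalities, but purely inequality-constrained problems with several constraints active at the solution remain open. There, a poll can fail on one face while another slack is much larger than the frame size, so Lemma 2(a) no longer holds.
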